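\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\oY}{\overline{Y}}
\newcommand{\defn}{\coloneqq}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of the Minimax Regret for\\ Transfer Learning in Contextual Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
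\maketitle

\begin{abstract}
Cai, Cai and Li determined, up to a constant factor, the minimax regret of a nonparametric contextual bandit whose learner also holds a source dataset collected under covariate shift. We give a short and self-contained proof of this rate. The upper bound is attained by a policy that compares the arms on shrinking balls around the current context, starting afresh in every round. Its analysis needs one application of Hoeffding's lemma, an elementary count and a convergent series. It involves no partition tree, no maximal inequality and no peeling, and it loses no logarithmic factor.

The policy is not given the horizon, the margin parameter, the transfer exponent or the exploration coefficient. The matching lower bound follows from two-point tests on a family in which the source context is a rounded copy of the target context.
\end{abstract}

\tableofcontents

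\section{Introduction}
\label{sec:intro}

A learner who starts a sequential experiment often has records from a similar experiment on another population. A hospital, for example, may have the outcomes of the same treatments at a hospital with a different mix of patients. The covariate shift model describes this situation: the contexts follow different laws in the two populations, while the reward of an arm at a given context follows the same law in both.

\citet{CCL} quantified the value of such records for $K$-armed bandits with contexts in $[0,1]^d$, $\beta$-H\"older reward functions and margin parameter $\alpha\le d/\beta$. Suppose that the source dataset has size $n_P$, transfer exponent $\gamma$ and exploration coefficient $\kappa$. Their main result (Theorems~1 and~2 there) is that the minimax regret over $n_Q$ target rounds has order
\begin{equation}
\label{eq:rate}
n_Q\Big(n_Q+(\kappa n_P)^{\frac{d+2\beta}{d+2\beta+\gamma}}\Big)^{-\frac{\beta(1+\alpha)}{d+2\beta}}.
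\end{equation}

The hard part is the upper bound with no logarithmic factor. Their proof extends the adaptive binning method of \citet{PR}. A random tree of bins is grown, an elimination procedure with arm-specific stopping times runs in each bin, and each bin inherits its arms from its parent. Since an elimination is never undone, the estimates must be accurate at all times and in all ancestors of a bin. This leads to a recursive decomposition of the regret over the tree and to a maximal inequality proved by peeling. As \eqref{eq:rate} is, up to a constant, the smaller of a target-only rate and a source-only rate, one could instead choose in advance between the policy of \citet{PR} and a plug-in rule trained on the source data. That route still rests on the whole tree analysis.

In this paper we ask whether the exact rate can be proved without that analysis. We show that it can, by letting the policy forget its eliminations after every round.

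\subsection{Main Contribution}

We prove both halves of \eqref{eq:rate}. The only outside results used in the two proofs are Hoeffding's lemma, Pinsker's inequality and the chain rule for the KL divergence. Three features keep the upper bound short.
\begin{itemize}
\item \emph{Only the data pass from one round to the next.} A decision depends on the estimates of the current round alone, so a deviation bound at a single time is enough.
\item \emph{Estimates are averages over balls centered at the current context.} The balls in which an arm is pulled for lack of data have bounded overlap, so their number is bounded by comparing masses. Neither the policy nor the proof needs a partition or a cover.
\item \emph{The source data play no part in the tuning.} They only increase the local sample sizes, and one bound on a binomial variable accounts for them.
\end{itemize}
The theorem obtained is somewhat stronger than the original. One policy, tuned with $d$, $\beta$ and the H\"older constant, attains \eqref{eq:rate} for all $n_Q,n_P,\alpha,\gamma,\kappa$ at once. Taking $n_P=0$ also gives a short proof of the upper bound of \citet{PR} for fixed $K$.

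We do not analyze Algorithm~1 of \citet{CCL} itself. Appendix~\ref{sec:examples} shows that it can miss the rate \eqref{eq:rate} when the target support is not aligned with the dyadic grid, so some change of policy is needed to cover the whole class. The same appendix shows that two conditions which are used implicitly in their proofs, and are explicit here, cannot be dropped (see Remarks~\ref{rem:kappa} and~\ref{rem:constants}).

\subsection{Related works}

\paragraph*{Contextual multi-armed bandits}
The target-only problem was studied by \citet{RZ}, and \citet{PR} found its exact rate. The closest earlier analysis to ours is that of \citet{RMB}. Their nearest-neighbor policy also uses no partition and no horizon. Their proof groups contexts by the gap of each arm and bounds local pull counts by looking at the last pull, in the spirit of the zooming analysis of \citet{Slivkins}. We use both ideas. Their proof constructs nested partitions of the context space and loses logarithmic factors.

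The loop over accuracy levels within one round comes from SupLinRel \citep{Auer} and SupLinUCB \citep{Chu}; unlike those algorithms, ours shares all observations among the levels. Our sample size threshold is essentially that of \citet{PR} and \citet{CCL}, whose scale-dependent logarithm goes back to \citet{AB} and \citet{AO}. We replace the horizon in it by the current time, as \citet{DP} do for bandits without contexts.

\paragraph*{Transfer learning}
The transfer exponent is due to \citet{KM}. \citet{SK} brought it to bandits with Lipschitz rewards and showed that choosing the scale from local sample counts adapts to the shift, up to logarithmic factors. Our policy adapts for the same reason. The framework of \citet{CCL} has since been extended to dynamic pricing \citep{WJZY} and to local privacy \citep{MJZYY}, in both cases with adaptive partitions and logarithmic factors. Our lower bound uses Assouad's method and the usual family of plateaus \citep{AT,RZ,KM,CCL}, with a product construction that reduces the conditions on the context laws to dimension one.

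\subsection{Organization}

Section~\ref{sec:problem} describes the model. Section~\ref{sec:main} gives the policy and the two theorems, and Section~\ref{sec:discussion} comments on their scope. The theorems are proved in Appendices~\ref{sec:upper} and~\ref{sec:lower}. Appendix~\ref{sec:examples} explains the form of the statements and is not used in the proofs.

\subsection{Notation}

Let $\cX\defn[0,1]^d$, $[K]\defn\{1,\dots,K\}$, $a\vee b\defn\max\{a,b\}$ and $a\wedge b\defn\min\{a,b\}$. Distances are taken in $\|\cdot\|_\infty$, and $B(x,r)$ is the closed ball with center $x$ and radius $r$. Logarithms are natural. The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $K,d,\beta,C_\beta,\alpha,C_\alpha,\underline q,\overline q,\gamma,c_\gamma$. In particular they do not depend on $n_P$, $n_Q$ or $\kappa$.

\section{Problem formulation}
\label{sec:problem}

\subsection{Transfer learning for nonparametric contextual multi-armed bandits}

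There are $K\ge2$ arms. The learner first receives $n_P\ge0$ i.i.d.\ source observations. Each consists of a context $X^P\sim P_X$, an arm $\pi^P\sim\mu(\cdot\,|\,X^P)$ and the reward of that arm. Then, in rounds $t=1,\dots,n_Q$, a context $X_t\sim Q_X$ is drawn independently of the past, and the learner pulls an arm $\pi_t$ and sees its reward. The choice of $\pi_t$ may use $X_t$, all earlier observations and independent randomization.

In both phases, the reward of arm $k$ at context $x$ is drawn, given everything that precedes it, from a law on $[0,1]$ that depends only on $(k,x)$ and has mean $f_k(x)$. The gap of arm $k$ and the regret of a policy $\pi$ are
\[
\Delta_k(x)\defn\max_{j\in[K]}f_j(x)-f_k(x),\qquad R_{n_Q}(\pi)\defn\sum_{t=1}^{n_Q}\Delta_{\pi_t}(X_t).
\]

\subsection{Assumptions}

Let $\Delta(x)$ be the smallest positive number among $\Delta_1(x),\dots,\Delta_K(x)$, or $0$ if there is none. Fix $\beta\in(0,1]$, $\alpha\ge0$, $\gamma\in[0,\infty]$, $c_\gamma\in(0,1]$, $\kappa\in[0,1]$ and positive constants $C_\beta,C_\alpha,\underline q,\overline q$.

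\begin{assumption}[Smoothness]\label{as:smooth}
$|f_k(x)-f_k(y)|\le C_\beta\|x-y\|_\infty^\beta$ for all $k\in[K]$ and $x,y\in\cX$.
\end{assumption}

\begin{assumption}[Margin]\label{as:margin}
$Q_X(0<\Delta\le u)\le C_\alpha u^\alpha$ for all $u\in(0,1]$.
\end{assumption}

\begin{assumption}[Bounded density]\label{as:density}
$\underline q\,r^d\le Q_X(B(x,r))\le\overline q\,r^d$ for all $x\in\supp(Q_X)$ and $r\in(0,1]$.
\end{assumption}

\begin{assumption}[Transfer exponent]\label{as:transfer}
$P_X(B(x,r))\ge c_\gamma r^\gamma Q_X(B(x,r))$ for all $x\in\supp(Q_X)$ and $r\in(0,1]$.
\end{assumption}

\begin{assumption}[Exploration coefficient]\label{as:explore}
$\mu(k\,|\,x)\ge\kappa/K$ for all $k\in[K]$ and $P_X$-almost all $x$.
\end{assumption}

We write $\Pi=\Pi(K,\beta,\alpha,\gamma,\kappa)$ for the class of instances that satisfy Assumptions~\ref{as:smooth}--\ref{as:explore}.

\begin{remark}\label{rem:kappa}
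Definition~2 of \citet{CCL} imposes the bound on $\mu$ for $x\in\supp(Q_X)$. Their proof uses it in the form $\bP\{X^P\in B,\,\pi^P=k\}\ge\kappa P_X(B)/K$, as in Assumption~\ref{as:explore}. The printed definition implies Assumption~\ref{as:explore} if $\supp(P_X)\subset\supp(Q_X)$, in particular if $Q_X$ has full support. In general it is too weak for any policy to attain \eqref{eq:rate}; see Appendix~\ref{sec:examples}.
\end{remark}

\section{Minimax Rate of Convergence}
\label{sec:main}

\subsection{Algorithm}

We measure distance in units of reward. Put
\[
L\defn C_\beta\vee1,\qquad p\defn2+d/\beta,\qquad V(x,\delta)\defn\{y\in\cX:L\|x-y\|_\infty^\beta\le\delta\}.
\]
Since $\beta\le1$, the sets $V(x,\delta)$ are the balls of a metric. On $V(x,\delta)$, each $f_k$ is within $\delta$ of $f_k(x)$, and each $\Delta_k$ is within $2\delta$ of $\Delta_k(x)$.

A \emph{level} is a number $\delta\in\{1,\frac12,\frac14,\dots\}$. Let $N_{t,k}(\delta)$ be the number of observations before round $t$, source and target together, with arm $k$ and context in $V(X_t,\delta)$. Let $\oY_{t,k}(\delta)$ be the average of their rewards. We call arm $k$ \emph{short} at level $\delta$ in round $t$ if
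\[
N_{t,k}(\delta)<m_t(\delta)\defn\Big\lceil\delta^{-2}\big(p+\log(1+t\delta^p)\big)\Big\rceil .
\]
We use the same formula for $m_t$ when $t\ge1$ is real. It is nondecreasing in $t$, and
\begin{equation}
\label{eq:mono}
\delta^{-2}\le m_t(\delta)\le m_t(\delta/2).
\end{equation}
Indeed, halving $\delta$ multiplies $\delta^{-2}$ by four, while $p+\log(1+t\delta^p)$ loses less than $p$ and so is at most halved.

\begin{algorithm}[h]
\caption{Elimination on shrinking balls}
\label{alg:main}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State Observe $X_t$ and set $\cI\gets[K]$. \Comment{all arms are active again}
\For{$\delta=1,\frac12,\frac14,\dots$}
\State If some $k\in\cI$ is short at level $\delta$, pull the smallest such $k$ and end the round.
\State Otherwise set $\cI\gets\big\{k\in\cI:\oY_{t,k}(\delta)\ge\max_{j\in\cI}\oY_{t,j}(\delta)-4\delta\big\}$.
\EndFor
\EndFor
\end{algorithmic}
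\end{algorithm}

The policy is Algorithm~\ref{alg:main}. Every round ends, because $\cI$ is never empty and all arms are short once $\delta^{-2}\ge n_P+t$.

\subsection{Minimax rate of convergence}

Define the effective sample size
\[
T\defn n_Q\vee(\kappa n_P)^{\frac{d+2\beta}{d+2\beta+\gamma}},
\]
with $T=n_Q$ if $\gamma=\infty$. The sum in \eqref{eq:rate} lies between $T$ and $2T$, so the next two theorems together establish \eqref{eq:rate}.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\alpha\beta\le d$. For all $n_Q\ge1$ and $n_P\ge0$, the policy $\pi$ of Algorithm~\ref{alg:main} satisfies
\[
\sup_{\Pi}\bE[R_{n_Q}(\pi)]\lesssim n_Q\,T^{-\frac{\beta(1+\alpha)}{d+2\beta}}.
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\alpha\beta\le d$, $\underline q\le1$ and $\overline q>2^d$. If $\alpha\beta=d$, let also $C_\alpha\ge C_0$, where $C_0$ is a constant that depends only on $d,\beta,C_\beta,\overline q$. For all $n_Q\ge1$ and $n_P\ge0$,
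\[
\inf_\pi\sup_{\Pi}\bE[R_{n_Q}(\pi)]\gtrsim n_Q\,T^{-\frac{\beta(1+\alpha)}{d+2\beta}}.
\]
\end{theorem}

Two comments explain the upper bound.
\begin{itemize}
\item The critical gap size is $\eps=T^{-1/p}$. At level $\delta\asymp2^i\eps$ the logarithm in $m_T(\delta)$ is of order $i+1$, while the rest of the cost of that level decays geometrically in $i$. This is why no factor $\log T$ appears.
\item The threshold $m_t$ is tuned to the target data alone. When the source data dominate, the counts at the levels well above $\eps$ are likely to exceed $m_T$ as well. The estimates then have the confidence that a policy knowing $\gamma$ and $\kappa$ would have asked for.
\end{itemize}

\begin{remark}\label{rem:constants}
\citet{CCL} state their lower bound without conditions on the constants, but some are needed. The class $\Pi$ is empty unless $\underline q\le1$ and $\overline q\ge2^d$. The value $\overline q=2^d$ forces $Q_X$ to be uniform on $\cX$, which excludes their hard instances as well as ours. If $\alpha\beta=d$ and $C_\alpha$ is small, every policy has zero regret. These facts are verified in Appendix~\ref{sec:examples}.
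\end{remark}

\section{Discussion}
\label{sec:discussion}

The proof of Theorem~\ref{thm:upper} uses only smoothness, the triangle inequality and the three mass bounds in \eqref{eq:facts} below. It does not use $\overline q$, and it remains valid for $\alpha\beta<d+\beta$. It also applies to contexts in any separable metric space, with $d$ standing for the exponent in the lower bound on the mass of balls.

We have treated $K$ as a constant and $\beta$ as known, as the main result of \citet{CCL} does. Their further results on adaptation to unknown $\beta$ under self-similarity are not reproved here. Algorithm~\ref{alg:main} also stores all observations, whereas a binned policy stores a few numbers per bin. It would be useful to have an equally short analysis of a policy with small memory.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:upper}

Put $\eps\defn T^{-1/p}\le1$, so that the claim reads $\bE[R_{n_Q}(\pi)]\lesssim n_Q\eps^{1+\alpha}$. The set $V(x,\delta)$ is the part of $B(x,(\delta/L)^{1/\beta})$ in $\cX$. Also, $0<\Delta_k\le u$ implies $0<\Delta\le u\wedge1$. Hence, for $x\in\supp(Q_X)$, $\delta\in(0,1]$, $u>0$ and $k\in[K]$, the assumptions give
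\begin{equation}
\label{eq:facts}
\begin{gathered}
Q_X(0<\Delta_k\le u)\le C_\alpha u^\alpha,\qquad Q_X(V(x,\delta))\gtrsim\delta^{p-2},\\
\bP\{X^P\in V(x,\delta),\ \pi^P=k\}\gtrsim\kappa\,\delta^{p-2+\gamma/\beta}\quad(\text{if }\gamma<\infty).
\end{gathered}
\end{equation}
From now on $\delta$ and $\eta$ denote levels. We say that level $\eta$ \emph{fails} in round $t$ if some arm $j$ that is not short at level $\eta$ has $|\oY_{t,j}(\eta)-f_j(X_t)|>2\eta$.

The first lemma lists the two ways in which a poor arm can be pulled, the second bounds the chance of a failure, and the third combines them.

\begin{lemma}\label{lem:elim}
If $\pi_t=k$ and $\Delta_k(X_t)>8\delta$, then in round $t$ arm $k$ is short at level $\delta$, or some level $\eta\ge\delta$ fails.
\end{lemma}

\begin{lemma}\label{lem:dev}
For every round $t$, arm $k$, level $\delta$, point $x\in\cX$ and real $s\ge1$,
\[
\bP\big\{N_{t,k}(\delta)\ge m_s(\delta),\ |\oY_{t,k}(\delta)-f_k(x)|>2\delta\ \big|\ X_t=x\big\}\le2(1+s\delta^p)^{-2}.
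\]
\end{lemma}

\begin{lemma}\label{lem:count}
Let $Z_k(\delta)$ be the number of rounds $t\le n_Q$ with $\pi_t=k$ and $8\delta<\Delta_k(X_t)\le16\delta$. If $\delta\ge\eps$, then
\[
\bE[Z_k(\delta)]\lesssim n_Q\,\delta^\alpha\,\frac{m_T(\delta)}{T\delta^{p-2}}.
\]
\end{lemma}

To deduce the theorem, let $\delta_0$ be the level in $[\eps,2\eps)$. By the first bound in \eqref{eq:facts}, the pulls with gap at most $8\delta_0$ contribute $\lesssim n_Q\eps^{1+\alpha}$ to the expected regret. Every other pull is counted by some $Z_k(\delta)$ with $\delta=2^i\delta_0$ and $i\ge0$, and costs at most $16\delta$. At this level $2^{ip}\le T\delta^p\le2^{(i+1)p}$, so $\delta^2m_T(\delta)\lesssim i+1$. Lemma~\ref{lem:count} then gives $\bE[Z_k(\delta)]\lesssim n_Q\delta^\alpha(i+1)2^{-ip}$. Therefore
\[
\bE[R_{n_Q}(\pi)]\lesssim n_Q\eps^{1+\alpha}\Big(1+\sum_{i\ge0}(i+1)\,2^{-i(p-1-\alpha)}\Big)\lesssim n_Q\eps^{1+\alpha},
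\]
because $p-1-\alpha=1+d/\beta-\alpha>0$. \qed

\subsection{Proof of Lemma~\ref{lem:elim}}

Suppose that neither alternative holds. Raising the level cannot decrease $N_{t,k}$ and, by \eqref{eq:mono}, cannot increase $m_t$. So $k$ is short at no level $\eta\ge\delta$. The pulled arm is active and short at the level where the round ends. Hence the round ends below $\delta$, and $k$ passes the test at level $\delta$.

At each level $\eta\ge\delta$ no active arm is short, since the round does not end there. As $\eta$ does not fail, every active arm $j$ has $|\oY_{t,j}(\eta)-f_j(X_t)|\le2\eta$. An arm $k^\star$ that is optimal at $X_t$ therefore passes the tests at all these levels. The test that $k$ passes at level $\delta$ now gives
\[
f_k(X_t)\ge\oY_{t,k}(\delta)-2\delta\ge\oY_{t,k^\star}(\delta)-6\delta\ge f_{k^\star}(X_t)-8\delta,
\]
which contradicts $\Delta_k(X_t)>8\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:dev}}

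This is the standard exponential bound for a random number of observations; see for example \citet{CP}. List the observations before round $t$ in chronological order as $(x_i,a_i,y_i)$. They are independent of $X_t$, so we may treat $x$ as fixed. Put
\[
e_i\defn\mathds{1}\{x_i\in V(x,\delta),\,a_i=k\},\qquad N\defn\sum_ie_i,\qquad S\defn\sum_ie_i\big(y_i-f_k(x_i)\big).
\]
Hoeffding's lemma \citep{Hoeffding} states that $\bE\exp(\lambda(Y-\bE Y))\le\exp(\lambda^2/8)$ for any random variable $Y\in[0,1]$ and any real $\lambda$. Each $e_i$ is determined before $y_i$ is drawn. Applying the lemma conditionally, from the last observation to the first, we get $\bE\exp(\lambda S-\lambda^2N/8)\le1$.

By smoothness, $\oY_{t,k}(\delta)-f_k(x)$ is within $\delta$ of $S/N$. On the event in the statement we thus have $|S|>\delta N$, and for one of the two values $\lambda=\pm4\delta$,
\[
\lambda S-\lambda^2N/8\ge2\delta^2N\ge2\delta^2m_s(\delta)\ge2\log(1+s\delta^p).
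\]
Markov's inequality for these two values of $\lambda$ gives the result. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

Let $G\defn\{x\in\supp(Q_X):8\delta<\Delta_k(x)\le16\delta\}$. Almost surely, $Z_k(\delta)$ counts the rounds $t\le n_Q$ with $\pi_t=k$ and $X_t\in G$. We have $Q_X(G)\lesssim\delta^\alpha$ by \eqref{eq:facts}, and $m_t\le m_T$ for $t\le n_Q$.

\paragraph*{Case I: $T=n_Q$.}
We bound the two kinds of rounds in Lemma~\ref{lem:elim} separately. Note that $\sum_{t\ge1}(1+t\eta^p)^{-2}\le\int_0^\infty(1+t\eta^p)^{-2}\,\mathrm{d}t=\eta^{-p}$. By Lemma~\ref{lem:dev} with $s=t$, the expected number of rounds in which $X_t\in G$ and some level $\eta\ge\delta$ fails is at most
\[
2K\,Q_X(G)\sum_{\eta\ge\delta}\eta^{-p}\lesssim\delta^{\alpha-p}\le\delta^\alpha\,\frac{m_T(\delta)}{\delta^{p-2}}.
\]

Next, let $\mathcal R$ be the set of counted rounds in which $k$ is short at level $\delta$, and consider the balls $V(X_t,\delta/2)$ for $t\in\mathcal R$. They all lie in $\{0<\Delta_k\le17\delta\}$. Suppose that $\ell$ of them share a point, and let $t$ be the last of the corresponding rounds. The other $\ell-1$ centers lie in $V(X_t,\delta)$, and arm $k$ was pulled at each of them. So $\ell-1\le N_{t,k}(\delta)<m_T(\delta)$. Hence no point lies in more than $m_T(\delta)$ of the balls, and \eqref{eq:facts} gives
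\[
|\mathcal R|\,\delta^{p-2}\lesssim\sum_{t\in\mathcal R}Q_X\big(V(X_t,\delta/2)\big)\le m_T(\delta)\,Q_X(0<\Delta_k\le17\delta)\lesssim m_T(\delta)\,\delta^\alpha.
\]
Adding the two bounds proves the lemma in this case.

\paragraph*{Case II: $T>n_Q$.}
Now $\gamma<\infty$ and $\kappa n_P\eps^{\gamma/\beta}=T$. Fix $t\le n_Q$ and condition on $X_t=x\in G$. By Lemma~\ref{lem:elim} and $m_t\le m_T$, if $\pi_t=k$ then there are an arm $j$ and a level $\eta\ge\delta$ such that
\begin{itemize}
\item[(a)] $N_{t,j}(\eta)<m_T(\eta)$, or
\item[(b)] $N_{t,j}(\eta)\ge m_T(\eta)$ and $|\oY_{t,j}(\eta)-f_j(x)|>2\eta$.
\end{itemize}
The source part $W$ of $N_{t,j}(\eta)$ is binomial with parameters $(n_P,q)$, say. By \eqref{eq:facts} and $\eta\ge\eps$, we have $n_Pq\gtrsim T\eta^{p-2}$. So (a) has probability at most
\[
\bP\{1+W\le m_T(\eta)\}\le m_T(\eta)\,\bE\Big[\frac1{1+W}\Big]=m_T(\eta)\,\frac{1-(1-q)^{n_P+1}}{(n_P+1)q}\lesssim\frac{m_T(\eta)}{T\eta^{p-2}}.
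\]
By Lemma~\ref{lem:dev} with $s=T$, (b) has probability at most $2/(T\eta^p)\le2m_T(\eta)/(T\eta^{p-2})$. Since $m_T(\eta)\le m_T(\delta)$ and $p-2\ge1$, a union bound yields
\[
\bP\{\pi_t=k\,|\,X_t=x\}\lesssim\sum_{\eta\ge\delta}\frac{m_T(\eta)}{T\eta^{p-2}}\lesssim\frac{m_T(\delta)}{T\delta^{p-2}}.
\]
Integrating over $x\in G$ and summing over $t\le n_Q$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower}

\subsection*{Step 1: constructing a collection of hypotheses}

Fix $\theta\in(0,1/4]$ with $(2/(1-2\theta))^d\le\overline q$. Let $1/h$ be the smallest even integer that is at least $A\,T^{1/(d+2\beta)}$, where $A\ge1$ is a large constant. Then $h\asymp T^{-1/(d+2\beta)}$ and $h\le1/A$. Cut $[0,1]$ into \emph{cells} of length $h$, and let $D_1,D_2,\dots$ be the $h^{-d}$ open cubes of the product grid.

\paragraph*{Target contexts}
Let $\nu$ be the uniform law on the points of $[0,1]$ at distance at least $\theta h$ from $h\mathbb Z$, and set $Q_X\defn\nu^{\otimes d}$. Each cell has $\nu$-mass $h$, and $|\nu([0,v])-v|\le\theta h$ for $v\in[0,1]$. Let $I=[u-r,u+r]$ with $u\in\supp(\nu)$ and $r\in(0,1]$. Then
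\begin{equation}
\label{eq:nu}
r\le\nu(I)\le2r/(1-2\theta).
\end{equation}
The upper bound holds because $\nu$ has density $1/(1-2\theta)$ on its support. For the lower bound, if $r\le h/2$, then $I$ contains a piece of length $r$ of the component of $\supp(\nu)$ that contains $u$. If $r>h/2$, then $\nu(I)$ is at least $2r-2\theta h$, $(r+\theta h)-\theta h$ or $1$, according as $I$ contains none, one or both of the points $0$ and $1$. Each of these is at least $r$. Balls are products of intervals, so \eqref{eq:nu} gives Assumption~\ref{as:density}.

\paragraph*{Source contexts and arms}
To draw from $P_X$, draw from $Q_X$ and then, with probability $1-w$, round the first coordinate to the endpoint of its cell that is nearer to $1/2$. We take $w=1$ if $\gamma=0$ and $w=0$ if $\gamma=\infty$; in these cases Assumption~\ref{as:transfer} is immediate. Otherwise, fix $M\ge4$ with $1-1/M\ge2^{-\gamma}$, let $A\ge M$, and take $w\defn(Mh)^\gamma\le1$.

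Let $\nu'$ be the law of the first coordinate under $P_X$. Since $c_\gamma\le1$, it is enough to check that $\nu'(I)\ge r^\gamma\nu(I)$ for $I$ as above.
\begin{itemize}
\item If $1/2\in I$, rounding moves no point out of $I$, because $1/2\in h\mathbb Z$. So $\nu'(I)\ge\nu(I)$.
\item If $r<Mh$, then $\nu'(I)\ge w\nu(I)\ge r^\gamma\nu(I)$.
\item In the remaining case $Mh\le r<1/2$, and only the points of one cell can be moved out of $I$. By \eqref{eq:nu}, $\nu'(I)\ge\nu(I)-h\ge(1-1/M)\nu(I)\ge r^\gamma\nu(I)$.
\end{itemize}
Rounded points lie in no $D_i$, so $P_X$ coincides with $wQ_X$ on each $D_i$. At every context, the source policy gives probability $\kappa/K$ to arm $1$ and divides the rest equally among the other arms. This gives Assumption~\ref{as:explore}.

\paragraph*{Rewards}
Put
\[
g\defn\tfrac12C_\beta(\theta h)^\beta,\qquad
\varphi_i(x)\defn g\wedge\tfrac12C_\beta\,\mathrm{dist}(x,\mathbb R^d\setminus D_i)^\beta,\qquad
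J\defn\big\lfloor h^{-d}(1\wedge C_\alpha g^\alpha)\big\rfloor.
\]
For large $A$ we have $g\le1/4$. Moreover $h^{-d}C_\alpha g^\alpha=C_\alpha(C_\beta\theta^\beta/2)^\alpha h^{\alpha\beta-d}\ge1$. This holds for large $A$ if $\alpha\beta<d$, and for $C_\alpha\ge C_0\defn(C_\beta\theta^\beta/2)^{-d/\beta}$ if $\alpha\beta=d$. Hence $J\ge1$ and $Jh^d\gtrsim g^\alpha$.

For $\omega\in\{-1,1\}^J$, let the rewards be Bernoulli with means
\[
f_1=\frac12+\sum_{i=1}^J\omega_i\varphi_i,\qquad f_2=\dots=f_K=\frac12.
\]
Each $\varphi_i$ is $\beta$-H\"older with constant $C_\beta/2$ and vanishes outside $D_i$. At most two of them contribute to $f_1(x)-f_1(y)$, so Assumption~\ref{as:smooth} holds. On $\supp(Q_X)$ we have $\varphi_i=g\mathds{1}_{D_i}$, so there $\Delta$ equals $g$ on $D_1\cup\dots\cup D_J$ and $0$ elsewhere. Assumption~\ref{as:margin} follows from $Jh^d\le C_\alpha g^\alpha$. All $2^J$ instances therefore belong to $\Pi$.

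\subsection*{Step 2: bounding the KL divergence between hypotheses}

Fix a policy and a round $t\le n_Q$, and let $\bP^\omega_t$ be the law of all observations before round $t$. Suppose that $\omega$ and $\omega'$ differ only in coordinate $i$. The two instances then differ only in the rewards of arm $1$ in $D_i$. Each such reward contributes
\[
\KL\big(\mathsf{Bern}(\tfrac12\pm g)\,\|\,\mathsf{Bern}(\tfrac12\mp g)\big)=2g\log\frac{1+2g}{1-2g}\le16g^2,
\]
and their expected number is at most $(n_Q+\kappa n_Pw)h^d$. By the chain rule,
\[
\KL(\bP^\omega_t\,\|\,\bP^{\omega'}_t)\le16g^2h^d(n_Q+\kappa n_Pw).
\]
The definition of $T$ gives $n_Qh^{d+2\beta}\le1/A$ and, if $\gamma<\infty$, $\kappa n_Ph^{d+2\beta+\gamma}\le1/A$. So the divergence is at most $1/2$ for large $A$. Pinsker's inequality $\mathsf{TV}\le\sqrt{\KL/2}$ \citep[Lemma~2.5]{Tsybakov} then gives $\mathsf{TV}(\bP^\omega_t,\bP^{\omega'}_t)\le1/2$.

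\subsection*{Step 3: averaging over the hypotheses}

The event $X_t\in D_i$ has probability $h^d$ and is independent of the past. Given this event, the decision whether to pull arm $1$ is a randomized test between $\bP^\omega_t$ and $\bP^{\omega'}_t$, and each error costs $g$. The two error probabilities sum to at least $1-\mathsf{TV}\ge1/2$. Their average over all $\omega$ is thus at least $1/4$. Summing over $i\le J$ and $t\le n_Q$, we obtain
\[
\sup_\Pi\bE[R_{n_Q}(\pi)]\ge2^{-J}\sum_\omega\bE^\omega[R_{n_Q}(\pi)]\ge\frac14\,n_Q\,Jh^d\,g\gtrsim n_Q\,g^{1+\alpha}\asymp n_Q\,T^{-\frac{\beta(1+\alpha)}{d+2\beta}}.
\]
This proves the theorem. \qed

\begin{remark}
One may wish to restrict $\Pi$ to instances for which $\kappa$ and $\gamma$ are the best possible values. Above, $\kappa$ is already exact, and so is $\gamma$ if it is $0$ or $\infty$. For other $\gamma$, leave a point with first coordinate $v$ unrounded with probability $2M^\gamma((v-\theta h)\wedge h)^\gamma$ instead of $w$. This is at most $2w$, and at most $1$ for large $A$, so Step~2 changes by a factor of two. In Step~1 only the case $r<Mh$ changes. The points with $v-\theta h<r/M$ have $\nu$-mass at most $2r/M\le\nu(I)/2$, and all others stay with probability at least $2r^\gamma$. So again $\nu'(I)\ge r^\gamma\nu(I)$. For $u=\theta h$ and $r\le h/2$ we have $\nu'(I)\le2(Mr)^\gamma\nu(I)$, so no smaller exponent works.
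\end{remark}

\section{On the form of the statements}
\label{sec:examples}

\paragraph*{Exploration on $\supp(Q_X)$ alone is not enough}
Take $d=1$, $K=2$, $\alpha=0$ and $C_\alpha=1$. Let $Q_X$ be uniform on the Smith--Volterra--Cantor set $\mathcal C$, which has Lebesgue measure $1/2$. Stage $j\ge0$ of its construction consists of $2^j$ intervals of length at most $2^{-j}$. Each has $Q_X$-mass $2^{-j}$, and its midpoint is not in $\mathcal C$. Let $P_X$ give mass $4^{-j}/2$ to each stage-$j$ midpoint, for all $j\ge0$. If $x\in\mathcal C$ and $2^{-j}\le r<2^{1-j}$, then $B(x,r)$ contains a stage-$j$ interval, so
\[
r/2\le Q_X(B(x,r))\le4r,\qquad P_X(B(x,r))\ge r^2/8\ge\tfrac1{32}\,r\,Q_X(B(x,r)).
\]
Thus Assumptions~\ref{as:density} and~\ref{as:transfer} hold with $\gamma=1$. Let the source policy be uniform on $\mathcal C$ and pull arm $2$ elsewhere. Its exploration coefficient on $\supp(Q_X)$ is $1$, yet arm $1$ never appears in the source data. With $f_2\equiv1/2$ and $n_Q=1$, every policy has expected regret at least $1/4$ for $f_1\equiv0$ or for $f_1\equiv1$. In contrast, \eqref{eq:rate} tends to $0$ as $n_P\to\infty$.

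\paragraph*{Dyadic bins can miss the rate}
The analysis of \citet{CCL} uses $Q_X(B)\gtrsim|B|^d$ for every dyadic bin $B$ of side $|B|$ and positive mass. As \citet{RMB} pointed out in connection with \citet{PR}, this does not follow from a lower bound on the mass of balls. The following example shows that the difference matters.

Take $K=2$, $d=\beta=\alpha=C_\beta=C_\alpha=1$, $f_1\equiv0$, $f_2\equiv1$, a uniform source policy and $n_Q=1$. For large $n_P$, let $Q_X$ be uniform on $[0,b]$ with $b=1/2+n_P^{-1/3}$, and let $P_X$ have density $3(b-x)^2/b^3$ there. A ball of radius $r\le1$ centered in $[0,b]$ has $Q_X$-mass $q\in[r,4r]$ and $P_X$-mass at least $q^3\ge r^2q$. So the instance lies in $\Pi$ with $\gamma=2$ and $c_\gamma=\kappa=1$, and \eqref{eq:rate} has order $n_P^{-2/5}$.

With probability tending to one, their Algorithm~1 splits the root bin at once and keeps both arms, since both confidence widths equal $2$. With probability at least $(1-8/n_P)^{n_P}\to e^{-8}$, the bin $[1/2,1]$ contains no source data. If in addition $X_1>1/2$, the algorithm pulls the first arm on its list, which we may label as arm $1$. Its expected regret is therefore $\gtrsim n_P^{-1/3}$.

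\paragraph*{The constants in Theorem~\ref{thm:lower}}
Assumption~\ref{as:density} with $r=1$ gives $\underline q\le1$. By Lebesgue's differentiation theorem, it also implies that $Q_X$ has a density bounded by $2^{-d}\overline q$ on $\cX$. So $\overline q\ge2^d$, with equality only if $Q_X$ is uniform.

Finally, let $\alpha\beta=d$, and suppose that $\Delta_k(x)=u>0$ for some $x\in\supp(Q_X)$. Then $0<\Delta_k\le2u$ on $V(x,u/4)$, which gives $\underline q\,(u/(4L))^\alpha\le C_\alpha(2u)^\alpha$. Hence, if $C_\alpha<\underline q\,(8L)^{-\alpha}$, all gaps vanish on $\supp(Q_X)$ and every policy has zero regret.

\begin{thebibliography}{99}

\bibitem[Audibert and Bubeck(2009)]{AB}
Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. In \emph{Conference on Learning Theory}.

\bibitem[Audibert and Tsybakov(2007)]{AT}
Audibert, J.-Y. and Tsybakov, A.~B. (2007). Fast learning rates for plug-in classifiers. \emph{The Annals of Statistics}, 35(2):608--633.

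\bibitem[Auer(2002)]{Auer}
Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. \emph{Journal of Machine Learning Research}, 3:397--422.

\bibitem[Auer and Ortner(2010)]{AO}
Auer, P. and Ortner, R. (2010). UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. \emph{Periodica Mathematica Hungarica}, 61:55--65.

\bibitem[Cai et~al.(2024)]{CCL}
Cai, C., Cai, T.~T., and Li, H. (2024). Transfer learning for contextual multi-armed bandits. \emph{The Annals of Statistics}, 52(1):207--232. We refer to arXiv:2211.12612, revised January 2024.

\bibitem[Chu et~al.(2011)]{Chu}
Chu, W., Li, L., Reyzin, L., and Schapire, R.~E. (2011). Contextual bandits with linear payoff functions. In \emph{International Conference on Artificial Intelligence and Statistics}.

\bibitem[Combes and Proutiere(2014)]{CP}
Combes, R. and Proutiere, A. (2014). Unimodal bandits: Regret lower bounds and optimal algorithms. In \emph{International Conference on Machine Learning}.

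\bibitem[Degenne and Perchet(2016)]{DP}
Degenne, R. and Perchet, V. (2016). Anytime optimal algorithms in stochastic multi-armed bandits. In \emph{International Conference on Machine Learning}.

\bibitem[Hoeffding(1963)]{Hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30.

\bibitem[Kpotufe and Martinet(2021)]{KM}
Kpotufe, S. and Martinet, G. (2021). Marginal singularity and the benefits of labels in covariate-shift. \emph{The Annals of Statistics}, 49(6):3299--3323.

\bibitem[Ma et~al.(2025)]{MJZYY}
Ma, Y., Jiang, F., Zhao, Z., Yang, H., and Yu, Y. (2025). Locally private nonparametric contextual multi-armed bandits. arXiv:2503.08098.

\bibitem[Perchet and Rigollet(2013)]{PR}
Perchet, V. and Rigollet, P. (2013). The multi-armed bandit problem with covariates. \emph{The Annals of Statistics}, 41(2):693--721.

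\bibitem[Reeve et~al.(2018)]{RMB}
Reeve, H.~W.~J., Mellor, J., and Brown, G. (2018). The $k$-nearest neighbour UCB algorithm for multi-armed bandits with covariates. In \emph{Algorithmic Learning Theory}. arXiv:1803.00316.

\bibitem[Rigollet and Zeevi(2010)]{RZ}
Rigollet, P. and Zeevi, A. (2010). Nonparametric bandits with covariates. In \emph{Conference on Learning Theory}. arXiv:1003.1630.

\bibitem[Slivkins(2014)]{Slivkins}
Slivkins, A. (2014). Contextual bandits with similarity information. \emph{Journal of Machine Learning Research}, 15:2533--2568.

\bibitem[Suk and Kpotufe(2021)]{SK}
Suk, J. and Kpotufe, S. (2021). Self-tuning bandits over unknown covariate-shifts. In \emph{Algorithmic Learning Theory}. arXiv:2007.08584.

\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Wang et~al.(2025)]{WJZY}
Wang, F., Jiang, F., Zhao, Z., and Yu, Y. (2025). Transfer learning for nonparametric contextual dynamic pricing. arXiv:2501.18836.

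\end{thebibliography}

\end{document}
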